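# Optimal Convergence Rate of Multiple-Try Independent Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Liu found the exact convergence rate of the Multiple-Try Metropolis Independent sampler and showed that it never beats the thinned independent Metropolis–Hastings algorithm. We determine the best rate obtainable from the same $k$ independent trials. No selection rule based on ratios of importance weights has a rate below $\mathbb E(1-S_k/w^*)_+$, where $S_k$ is the total weight of the trials and $w^*$ is the largest possible weight. An explicit rule with no tuning parameters has exactly this rate whenever $k\le w^*-8\sqrt{vw^*}$, where $v$ is the second moment of the weights. In that range, for $k\ge2$, it is strictly faster than the thinned algorithm. We also show that no single rule attains the lower bound for every target.

## 1 Introduction

### 1.1 The independent Metropolis–Hastings algorithm

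Let $\pi$ be a target distribution, $p$ a proposal distribution, and $w=d\pi/dp$ the importance weight, with essential supremum $w^*<\infty$. The Independent Metropolis–Hastings (IMH) algorithm draws $y\sim p$ and moves there from $x$ with probability $\min\{1,w(y)/w(x)\}$. Its exact convergence rate is $1-1/w^*$ (Liu, 1996; Atchadé and Perron, 2007; Wang, 2022). The thinned algorithm IMH($k$), which counts $k$ such steps as one, therefore has rate $(1-1/w^*)^k$.

### 1.2 Convergence rates with multiple trials

The Multiple-Try Metropolis method (Liu et al., 2000) draws $k$ trials at once and chooses among them. Write $S_k$ for the total weight of $k$ independent draws from $p$. For the independent version MTM-IS($k$), Yang and Liu (2023) obtained the exact rate and the comparison

$$
r_{\text{MTM-IS}}=1-\mathbb E\frac{k}{w^*+S_{k-1}}\ \ge\ \Big(1-\frac1{w^*}\Big)^k. \tag{1}
$$

This led them to seek gains from correlated trials. Bertholom et al. (2026) computed the exact rates of two further samplers: iterated sampling importance resampling (i-SIR; Andrieu et al., 2010), and the multiple-try sampler with balancing trials. They showed that MTM-IS dominates both, so IMH($k$) is the fastest of the four.

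In the other direction, Pozza and Zanella (2024) proved that a reversible sampler with $k$ trials has at most $k$ times the spectral gap of its single-trial counterpart. See also Caprio et al. (2025). Here that bound leaves room for rates between $1-k/w^*$ and $(1-1/w^*)^k$. We know of no earlier result that locates the optimum.

### 1.3 Selection with few rejections

The current state and the trials form a weighted pool. Any transition matrix on the pool that preserves the weights, and treats the labels symmetrically, gives a valid sampler (Tjelmeland, 2004; Calderhead, 2014). Transition matrices with the smallest possible diagonal were constructed by Suwa and Todo (2010) and Neal (2024).

The matrix we use also has this property. It comes from the survey design of Brewer (1963) and Durbin (1967) for drawing two units with probabilities proportional to size. These ingredients are known. Our contribution is the exact rate of the resulting chain and its optimality.

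Put $v=\int w^2\,dp$. For atomless targets and $k\le w^*-8\sqrt{vw^*}$, we prove that

$$
\min_{\text{selection rules}} r=\mathbb E\Big(1-\frac{S_k}{w^*}\Big)_+ ,
$$

and that the Brewer–Durbin rule attains the minimum. For $k\ge2$ this is strictly below both sides of (1). Thus independent trials can outperform IMH($k$), provided the selection step is changed.

Section 2 describes the algorithm and bounds its spectrum. Section 3 proves the main result, Theorem 3, and compares the algorithm with IMH($k$). Section 4 gives a Gaussian illustration, Section 5 treats correlated and non-identical trials, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Spectral Analysis of a Multiple-Try Sampler with Minimal Rejection

### 2.1 Notations

The state space $\mathcal X$ is standard Borel and $\pi\ll p$. We fix a version of $w$ with $0\le w\le w^*$ and run all chains on $\{w>0\}$. The law of $w$ under $\pi$ is denoted by $\pi_w$, and $a\vee b$, $a\wedge b$ denote maximum and minimum.

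Let $Y_0,Y_1,\dots$ be independent with law $p$, and let $S_k=\sum_{j=1}^kw(Y_j)$. Since $v=\int w\,d\pi\in[1,w^*]$,

$$
\mathbb ES_k=k,\qquad \operatorname{var}S_k\le kv,\qquad \pi(w>t)\le v/t .
$$

The function

$$
R_k(a)=\mathbb E(1-S_k/a)_+,\qquad a>0,
$$

is continuous and nondecreasing. It equals $1-k/a+\mathbb E(S_k-a)_+/a$. Using $(z-t)_+\le z^2/(4t)$ for $t>0$, we get

$$
1-\frac ka\le R_k(a)\le 1-\frac ka+\frac{kv}{4a(a-k)}, \tag{2}
$$

where the upper bound requires $a>k$.

For a transition kernel $A$, the maximal total variation distance and the exact convergence rate are

$$
d(n)=\operatorname*{ess\,sup}_{x\sim\pi}\ \sup_{B}|A^n(x,B)-\pi(B)|,\qquad r=\limsup_{n\to\infty}d(n)^{1/n}.
$$

We write $K_0$ for the operator $f\mapsto\int f(y)A(\cdot,dy)$ on $L_0^2(\pi)$, the square-integrable functions of mean zero. The norm of $L^2(\pi)$ is $\|\cdot\|$.

### 2.2 Description of the algorithms

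**Definition 1.** A *selection rule* measurably assigns a probability vector $(P_0,\dots,P_k)$ to each weight vector $(t_0,\dots,t_k)\in(0,\infty)\times[0,\infty)^k$. Its sampler sets $y_0=x$, draws $y_1,\dots,y_k$ independently from $p$, and moves to $y_j$ with probability $P_j(w(y_0),\dots,w(y_k))$. We require that:

1. the $P_j$ are unchanged when all weights are multiplied by a positive constant;
2. the sampler leaves $\pi$ invariant, for every state space and every pair $(\pi,p)$.

The first requirement says that normalizing constants are not needed. Reversibility is not required. MTM-IS($k$), i-SIR and IMH($k$) are all selection rules. We study the following one.

**Algorithm 1** (Multiple-Try Brewer–Durbin sampler, MT-BD($k$)). The current state is $x$.

1. Draw $y_1,\dots,y_k$ independently from $p$. Put $a=w(x)$, $t_j=w(y_j)$ and $S=\sum_{j=1}^kt_j$.
2. If $a\ge S$, move to $y_j$ with probability $t_j/a$, and stay at $x$ with probability $1-S/a$.
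3. Otherwise, if $2t_j\ge a+S$ for some $j$, move to that $y_j$.
4. Otherwise, move to $y_j$ with probability proportional to $\dfrac{t_j(S-t_j)}{a+S-2t_j}$.

An iteration uses $k$ new weight evaluations, which can run in parallel, and $O(k)$ further operations. For $k=1$ the algorithm is IMH.

### 2.3 Decomposition of the transition kernel

For a pool of nonnegative weights $(t_0,\dots,t_k)$ with sum $T$, call $m$ *dominant* if $t_m\ge T/2$. Define a symmetric matrix $F$ as follows.

If $m$ is dominant, put $F_{mj}=F_{jm}=t_j$ for $j\ne m$, put $F_{mm}=2t_m-T$, and set all other entries to zero. If several indices are dominant, they give the same matrix. If none is dominant, put $F_{ii}=0$ and

$$
F_{ij}=\frac{t_it_j(\xi_i+\xi_j)}{D}\quad(i\ne j),\qquad \xi_i=\frac1{T-2t_i},\qquad D=1+\sum_{l=0}^kt_l\xi_l. \tag{3}
$$

Up to a constant factor, (3) gives the joint inclusion probabilities of the Brewer–Durbin design.

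For a pool $(a,b,\mathbf c)$ with $a,b>0$ and $\mathbf c=(c_2,\dots,c_k)$, define

$$
\eta(a,b;\mathbf c)=\frac{F_{01}}{ab},\qquad h(a,b)=k\,\mathbb E\,\eta(a,b;\mathbf c).
$$

Inside expectations, $c_l$ stands for $w(Y_l)$. We write $s=\sum_lc_l$.

**Theorem 1.** *The transition kernel of MT-BD($k$) is*

$$
A(x,dy)=R_k(w(x))\,\delta_x(dy)+h(w(x),w(y))\,\pi(dy).
$$

*The function $h$ is symmetric, so $A$ is $\pi$-reversible. For all $a,b>0$,*

$$
\eta(a,b;\mathbf c)\le\frac1{a\vee b}\wedge\frac2T,\qquad \int h(a,b')\,\pi_w(db')=1-R_k(a). \tag{4}
$$

*Proof.* Row $i$ of $F$ sums to $t_i$. This is immediate if there is a dominant index. Otherwise it follows from

$$
\sum_{j\ne i}t_j(\xi_i+\xi_j)=(T-2t_i)\xi_i+\sum_{j=0}^kt_j\xi_j=D.
$$

In (3) we have $\xi_0+\xi_j=2\xi_0\xi_j(S-t_j)$, so Algorithm 1 has $P_j=F_{0j}/a$ in every case. In particular $P_0=(1-S/a)_+$. By exchangeability, the moves to a trial contribute $k\,\mathbb E[\eta]\,w(y)\,p(dy)=h\,\pi(dy)$. This proves the decomposition and the integral identity. The symmetry of $h$ follows from that of $F$.

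The row sums give $F_{01}\le a\wedge b$, that is, $\eta\le1/(a\vee b)$. If $m$ is dominant, then $\eta$ is $0$ or $1/t_m\le2/T$. Otherwise $D\ge1+a\xi_0+b\xi_1=T(\xi_0+\xi_1)/2$, and again $\eta\le2/T$. ∎

### 2.4 Spectrum of the transition operator

**Theorem 2.** *Let $M\ge w^*$ satisfy*

$$
M-k\ge8\sqrt{vM}. \tag{5}
$$

*For MT-BD($k$), the spectrum of $K_0$ lies in $[-(1-k/M),\,R_k(M)]$. In particular, $\|K_0\|\le R_k(M)$.*

The proof is in the Appendix. The exact rates of Yang and Liu (2023) and Bertholom et al. (2026) come from a one-step minorization. We need a different argument, because a dominant trial prevents all moves between the other members of the pool. We compare Dirichlet forms and show that the missing moves are compensated by moves through a set of states of moderate weight.

## 3 Convergence Rate and Algorithmic Comparison

### 3.1 Convergence in $\chi^2$-distance

Let $p_n$ be the law of MT-BD($k$) after $n$ steps from $p_0\ll\pi$. Reversibility gives $dp_n/d\pi-1=K_0^n(dp_0/d\pi-1)$. Hence, for $M$ as in Theorem 2,

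$$
\|dp_n/d\pi-1\|\le R_k(M)^n\,\|dp_0/d\pi-1\|.
$$

### 3.2 Maximal total variation distance

The main theorem rests on two lemmas.

**Lemma 1 (Upper bound).** *Let $M$ be as in Theorem 2 and put $\rho=R_k(M)$. Then MT-BD($k$) satisfies $d(n)\le\rho^n+\sqrt k\,n\rho^{n-1}$.*

*Proof.* Write $A=A_1+A_2$, where $A_2$ collects the moves to a trial in pools with $T>1/2$. By (4), $A_2(x,\cdot)$ has a $\pi$-density bounded by $4k$. Its mass is at most one, so $|A_2g(x)|\le2\sqrt k\,\|g\|$.

We claim that $A_1(x,\mathcal X)\le\rho$. If $w(x)>1/2$, this mass is $R_k(w(x))\le\rho$. Otherwise it is at most $\mathbb P(S_k\le1/2)$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(S_k>\tfrac12)\ge\frac{(k-\frac12)^2}{k(k+v)}\ge\frac{k}{(k+v)(1+3/k)}\ge\frac k{k+7v}\ge\frac kM ,
$$

since (5) implies $M-k\ge64v$. The claim now follows from (2).

Apply the identity

$$
A^n=A_1^n+\sum_{j=0}^{n-1}A_1^jA_2A^{n-1-j}
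$$

to $f=\mathbf 1_B-\pi(B)$, which satisfies $|f|\le1$ and $\|f\|\le1/2$. The first term is at most $\rho^n$ in absolute value. By Theorem 2, each term of the sum is at most $\sqrt k\,\rho^{n-1}$. ∎

**Lemma 2 (Lower bound).** *Under any selection rule, $A(x,\{x\})\ge R_k(w(x))$.*

*Proof.* Randomly permuting the trials does not change $A$, so we may assume that the rule treats them symmetrically. Fix $t_0>0$ and $t_1,\dots,t_k\ge0$. When $t_i>0$, let $P_{ij}$ be the probability of selecting member $j$ when member $i$ is the current state and the others are the trials. Terms with $t_i=0$ are omitted from the sums below.

On $\{0,\dots,k\}$, take $p(i)=q_i$ and $\pi(i)\propto q_it_i$. Invariance at state $0$ gives

$$
\sum_iq_it_i\,A(i,\{0\})=q_0t_0\,(q_0+\dots+q_k)^k .
$$

By scale invariance, the selection probabilities do not depend on $q$. Both sides are therefore homogeneous polynomials of degree $k+1$ in $q$. They agree on the open simplex, and hence identically.

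Comparing coefficients of $q_0q_1\cdots q_k$ and dividing by $k!$ gives $\sum_it_iP_{i0}=t_0$. Thus

$$
P_{00}\ge\Big(1-\frac{t_1+\dots+t_k}{t_0}\Big)_+ .
$$

This holds for every weight vector. Averaging over the trials proves the lemma. ∎

The step from $\sum_it_iP_{i0}=t_0$ to the bound on $P_{00}$ is the usual bound on self transitions (Neal, 2024). The polynomial identity shows that every selection rule is subject to it.

**Theorem 3.** *Suppose that $\pi$ has no atoms, and put $\rho_k=\mathbb E(1-S_k/w^*)_+$.*

*(i) Every selection rule satisfies $d(n)\ge\rho_k^n$ for all $n\ge1$.*

*(ii) If*

$$
k\le w^*-8\sqrt{vw^*}, \tag{6}
$$

*then MT-BD($k$) satisfies*

$$
\rho_k^n\le d(n)\le\rho_k^n+\sqrt k\,n\rho_k^{n-1}.
$$

*Its exact convergence rate is therefore $\rho_k$, the minimum over all selection rules.*

*(iii) For every $k$, the rate of MT-BD($k$) satisfies*

$$
\rho_k\le r\le\max\Big\{\rho_k,\ 9\sqrt{v/(w^*\vee k)}\Big\}.
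$$

*Proof.* **Lower bound.** We use the rejection argument of Wang (2022). Since $\pi(\{x\})=0$, Lemma 2 shows that the total variation distance from $x$ is at least $A^n(x,\{x\})\ge R_k(w(x))^n$. The function $R_k$ is continuous and nondecreasing, so taking the essential supremum proves (i).

**Upper bound.** Under (6), Lemma 1 applies with $M=w^*$ and proves (ii). If (6) fails, let $M$ be the positive solution of $M-k=8\sqrt{vM}$. Then $M>w^*\vee k$, and Lemma 1 and (2) give

$$
r\le R_k(M)\le\big(8+\tfrac1{32}\big)\sqrt{v/M}.
$$

This proves (iii). ∎

The upper bounds remain valid when $\pi$ has atoms.

### 3.3 Comparison with the thinned IMH sampler

**Theorem 4.** *Suppose that $\pi$ has no atoms. If $k\ge2$ and (6) holds, then*

$$
r_{\text{MT-BD}}<\Big(1-\frac1{w^*}\Big)^k\le r_{\text{MTM-IS}} .
$$

*Along any sequence of atomless problems with $v/w^*\to0$ and $k/w^*\to c\in(0,\infty)$, these three rates tend respectively to*

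$$
(1-c)_+,\qquad e^{-c},\qquad \frac1{1+c}.
$$

*Proof.* Put $z_j=w(Y_j)/w^*\in[0,1]$. Then $(1-\sum_jz_j)_+\le\prod_j(1-z_j)$, with strict inequality if $k\ge2$ and all $z_j$ lie in $(0,1)$. That event has positive probability, because (6) implies $v<w^*$. Taking expectations gives the first inequality. The second is (1).

In the limiting regime, $w^*\to\infty$, and both $S_k/w^*$ and $S_{k-1}/w^*$ tend to $c$ in probability. The limits follow from Theorem 3(iii), formula (1) and bounded convergence. ∎

It is natural to ask for a rule that improves on IMH($k$) for all targets. The next result excludes this. A gain on one problem forces a loss on problems where the proposal is nearly perfect.

Suppose that $w$ takes finitely many values, all positive, and that $\lambda=1-1/w^*>0$. For $0<\delta\le1$ define

$$
p_\delta=\delta p+(1-\delta)\,p(\,\cdot\mid w=w^*),\qquad \pi_\delta\propto w\,p_\delta .
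$$

The largest normalized weight of this pair is $1/(1-\delta\lambda)$, so IMH($k$) has rate $(\delta\lambda)^k$.

**Theorem 5.** *Let $r(\delta)$ be the rate of a selection rule on $(\pi_\delta,p_\delta)$. If $r(1)<\lambda^k$, then $r(\delta)/(\delta\lambda)^k\to\infty$ as $\delta\downarrow0$.*

The proof is in the Appendix. For $k\ge2$, the argument for Theorem 4 gives $\rho_k<(\delta\lambda)^k$ throughout this family. Hence no single rule has rate $\rho_k$ for every atomless target, and some restriction in Theorem 3(ii) is unavoidable.

## 4 A Numerical Illustration

**Example 1.** Take $\pi=\mathcal N(0,I_N)$ and $p=\mathcal N(0,4I_N)$, one of the examples of Yang and Liu (2023). Then

$$
w(x)=2^Ne^{-3|x|^2/8},\qquad w^*=2^N,\qquad v/w^*=(4/7)^{N/2}.
$$

For $N\ge20$ we have $v/w^*<1/256$, so (6) holds for every $k\le w^*/2$. At $k=w^*/2$, (2) places the rate of MT-BD($k$) between $0.5$ and $0.501$.

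As $N\to\infty$, condition (6) covers $k$ up to $(1-o(1))w^*$, and Theorem 4 gives the following limiting rates.

| $k/w^*$ | MTM-IS($k$) | IMH($k$) | MT-BD($k$) |
|---|---|---|---|
| 0.1 | 0.909 | 0.905 | 0.9 |
| 0.5 | 0.667 | 0.607 | 0.5 |
| 0.9 | 0.526 | 0.407 | 0.1 |
| 1 | 0.5 | 0.368 | 0 |

The gain is small when $k\ll w^*$ and substantial when $k$ is comparable to $w^*$. The same limits hold for $N$-fold products of any atomless pair with $v<w^*$, since $v/w^*$ is multiplicative.

## 5 Correlated and Non-identical Trials

Under (6), correlating the trials can add very little. The following bound holds even if the selection step knows $\pi$ completely. It is the counterpart, for possibly non-reversible independent samplers, of the spectral gap bound of Pozza and Zanella (2024).

**Proposition 6.** *Suppose that $\pi$ has no atoms. Given $x$, let the trials have any joint law whose marginals $p_1,\dots,p_k$ do not depend on $x$, and put $p=k^{-1}\sum_jp_j$. Every $\pi$-invariant kernel that stays at $x$ or moves to a trial has $r\ge1-k/w^*$.*

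*Proof.* Put $H(x)=A(x,\{x\})$. Then $A(x,\cdot)\le H(x)\delta_x+kp$. Integrating against $\pi$ gives $\pi\le H\pi+kp$, so $H\ge1-k/w$ holds $\pi$-almost everywhere. Conclude as in Theorem 3(i). ∎

Thus every such scheme has $1-r\le k/w^*$. Under (6) we have $w^*-k\ge64v$. By (2), MT-BD($k$) with independent trials from $p$ then satisfies

$$
1-r\ge\frac k{w^*}\Big(1-\frac{v}{4(w^*-k)}\Big)\ge\frac{255}{256}\cdot\frac k{w^*}.
$$

## 6 Concluding Remarks

Under (6), the best rate available from $k$ independent trials and their weight ratios is $\mathbb E(1-S_k/w^*)_+$. One explicit rule attains it for all these problems, using the same weight evaluations as MTM-IS($k$).

We have not optimized the constant $8$. When (6) fails, Theorem 3(iii) bounds the optimal rate but does not always determine it. Its exact value in the remaining cases is open.

## Appendix: Detailed Proofs

We first collect properties of a single pool $(a,t_1,\dots,t_k)$. Put $t_*=\max_{j\ge1}t_j$. Part (a) below is the classical advantage of the Brewer–Durbin design over sampling with replacement (see Cochran, 1977), extended to pools with a dominant member.

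**Lemma 3.**

*(a) For any pool with $T>0$ and any real $f_0,\dots,f_k$,*

$$
\sum_{i<j}F_{ij}(f_i-f_j)^2\ge\sum_{i<j}\frac{t_it_j}T(f_i-f_j)^2 .
$$

*(b) If no index is dominant, $j\ge1$ and $t_j>0$, then*

$$
\frac{t_j}{P_j}=S+\frac{S-a}{S-t_j}\sum_{l\ne0,j}\frac{t_l(t_l-t_j)}{T-2t_l}. \tag{7}
$$

*(c) For fixed trials and $j\ge1$, $F_{0j}$ is nondecreasing and $1$-Lipschitz in $a$.*

*(d) If all $c_l\le a$, then $b\mapsto\eta(a,b;\mathbf c)$ is nonincreasing on $(0,a]$.*

*(e) There are $\tilde t_j\in[0,t_j]$, depending only on the trials, such that for every $a>0$,*

$$
P_j\ge\frac{\tilde t_j}{a\vee S}\quad(j\ge1),\qquad \sum_{j=1}^k\tilde t_j=t_*\vee(S-t_*).
$$

*Proof.* (a) Subtract a constant so that $\sum_it_if_i=0$. The right side is then $\sum_it_if_i^2$, and the left side is $\sum_it_if_i^2-\sum_{i,j}F_{ij}f_if_j$. The last double sum equals $-Tf_m^2$ if $m$ is dominant, and $-2D^{-1}\sum_it_i^2\xi_if_i^2$ if no index is. Both are nonpositive.

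(b) Step 4 of the algorithm gives

$$
\frac{t_j}{P_j}=\sum_{l=1}^kt_l\,\frac{(S-t_l)(T-2t_j)}{(S-t_j)(T-2t_l)} .
$$

In each fraction, the numerator minus the denominator is $(t_l-t_j)(S-a)$.

(c) For $a\ge S$ we have $F_{0j}=t_j$. For $a\le2t_*-S$ we have $F_{0j}=a$ for the heaviest trial and $F_{0j}=0$ for the others. The probabilities in Step 4 join these two cases continuously. In between, for $t_j>0$,

$$
\partial_a\log F_{0j}=\frac1a-\xi_j+\sum_{l=1}^kP_l\xi_l\ge\frac1a-(1-P_j)\xi_j .
$$

Summing row $j$ of $F$ gives $t_j\le F_{0j}+S-t_j$. Hence $a(1-P_j)\le T-2t_j=1/\xi_j$, and the derivative is nonnegative. The nondecreasing functions $F_{01},\dots,F_{0k}$ sum to $a\wedge S$, so each is $1$-Lipschitz.

(d) For $b\le a-s$ we have $\eta=1/a$, which is its largest possible value by (4). For $a-s<b\le a$ no index is dominant, and (7) rearranges to

$$
\frac1\eta=\sum_l\frac{c_l}s\left[2a+s-c_l-\frac{2(a-c_l)(a+s-c_l)}{a+b+s-2c_l}\right].
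$$

This is nondecreasing in $b$.

(e) Put $\tilde t_j=t_*$ for the first trial of maximal weight. For the other trials, put $\tilde t_j=0$ if $t_*\ge S/2$, and $\tilde t_j=t_j(S-2t_*)/(S-t_*)$ otherwise. The sum is as stated.

The bound on $P_j$ is immediate in Steps 2 and 3. In Step 4, (7) gives $t_j/P_j\le S$ for a heaviest trial. If $t_*<S/2$, it also gives, for every trial of positive weight,

$$
\frac{t_j}{P_j}\le S+\frac{St_*}{S-2t_*}=\frac{S(S-t_*)}{S-2t_*}. \qquad∎
$$

### Proof of Theorem 2

Set

$$
\Delta=M-k,\quad u=k+\frac\Delta2,\quad B=\Big\{w\le\frac\Delta4\Big\},\quad \omega(a)=k\Big(\frac1{a\vee u}-\frac1M\Big).
$$

For $a\le u$ we have $\omega(a)=k\Delta/(2uM)$. Condition (5) and Markov's inequality give

$$
\frac v\Delta\le\frac{\Delta}{64M},\qquad \pi(B^c)\le\frac{\Delta}{16M}\le\frac1{16}. \tag{8}
$$

Fix a real $f\in L_0^2(\pi)$. For a symmetric function $G\ge0$ of two weights, put

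$$
\mathcal E_G=\frac12\iint G(w(x),w(y))\,(f(x)-f(y))^2\,\pi(dx)\pi(dy).
$$

Then $\langle f,K_0f\rangle=\|f\|^2-\mathcal E_h$. Since $K_0$ is self-adjoint, it suffices to bound this quadratic form. Steps 1–5 prove $\mathcal E_h\ge(1-R_k(M))\|f\|^2$, and Step 6 treats the lower end of the spectrum.

**Step 1: replacing the rule on light pools.** Let $\eta^\flat=1/T$ when $T\le u$, which is the i-SIR value, and let $\eta^\flat=\eta$ otherwise. Put $h^\flat=k\,\mathbb E\eta^\flat$. Exchangeability of $Y_0,\dots,Y_k$ gives

$$
\mathcal E_h=\frac1{k+1}\,\mathbb E\sum_{i<j}F_{ij}\,(f(Y_i)-f(Y_j))^2 .
$$

The same formula holds for $h^\flat$, with $F_{ij}$ replaced by $t_it_j/T$ on the symmetric event $\{0<T\le u\}$. Lemma 3(a) yields

$$
\mathcal E_h\ge\mathcal E_{h^\flat}. \tag{9}
$$

Note that $h^\flat(a,b)=h(a,b)$ when $a\vee b>u$.

**Step 2: a reference form.** Let $g(b)=h(M,b)$ for $0<b\le M$. By (4), $g\le k/M$ and $\int g\,d\pi_w=1-R_k(M)$. By Lemma 3(d), $g$ is nonincreasing. Define

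$$
h_0(a,b)=g(a\wedge b)=g(a)+g(b)-\min\{g(a),g(b)\}.
$$

Since $h_0(a,b)\ge g(b)$, each row of $h_0$ has integral at least $1-R_k(M)$. Since $f$ has mean zero,

$$
\iint h_0(w(x),w(y))f(x)f(y)\,\pi(dx)\pi(dy)=-\int_0^\infty\Big(\int_{\{g(w)>z\}}f\,d\pi\Big)^2dz\le0 .
$$

Expanding the square in $\mathcal E_{h_0}$ therefore gives

$$
\mathcal E_{h_0}\ge(1-R_k(M))\|f\|^2. \tag{10}
$$

**Step 3: gains and losses relative to the reference.** For $a,b\in(0,M]$, put

$$
\ell(a,b)=g(b)-\frac aMh(a,b)=\frac k{Mb}\,\mathbb E\big[F_{01}(M,b,\mathbf c)-F_{01}(a,b,\mathbf c)\big].
$$

Lemma 3(c) and (4) imply

$$
0\le\ell(a,b)\le\frac kM\wedge\frac{k(M-a)}{Mb}, \tag{11}
$$

$$
\int\ell(a,b)\,\pi_w(db)=\frac{\mathbb E[(M\wedge S_k)-(a\wedge S_k)]}M\le\Big(1-\frac aM\Big)\mathbb P(S_k>a). \tag{12}
$$

Define symmetric functions $G$ and $L$ by setting, for $a\ge b$,

$$
G(a,b)=\tfrac23\,\omega(a)\,\mathbf 1\{b\le\Delta/4\},\qquad
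L(a,b)=\begin{cases}\ell(a,b),&a>u,\\[2pt] \dfrac kM\,\mathbf 1\{b>\Delta/4\},&a\le u.\end{cases}
$$

We claim that

$$
h^\flat\ge h_0+G-L. \tag{13}
$$

By symmetry, assume $a\ge b$. There are three cases.

*Case $a>u$.* Here $h^\flat=h_0+(1-a/M)h-L$, so we need $(1-a/M)h\ge G$. This is trivial unless $b\le\Delta/4$. In that case $\eta=1/a$ on the event $\{s\le k+\Delta/4\}$. By Chebyshev's inequality and (8), this event has probability at least $1-16kv/\Delta^2\ge3/4$. Thus $(1-a/M)h\ge\frac34\omega(a)$.

*Case $a\le u$ and $b>\Delta/4$.* The right side of (13) is $g(b)-k/M\le0$.

*Case $a\le u$ and $b\le\Delta/4$.* Write $S=b+s$ and $\Sigma=\sum_lc_l^2$. We first show that

$$
\eta^\flat\ge\frac1u\Big(1-\frac{(S-u)_+}u-\frac{16\Sigma}{u^2}\Big). \tag{14}
$$

If $\Sigma\ge u^2/16$, the right side is nonpositive. If $T\le u$ or $a\ge S$, then $\eta^\flat\ge1/u$.

In the remaining situation, $b\le a<T/2$ and $c_l<u/4<T/4$, so no index is dominant. Moreover $T-2c_l\ge u/2$ and $0<S-a\le s$. By (7),

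$$
1/\eta^\flat\le S+2\Sigma/u\le u+(S-u)_++2\Sigma/u,
$$

and (14) follows from $1/(1+z)\ge1-z$.

Next, $\mathbb E\Sigma\le kv$ and

$$
\mathbb E(S-u)_+\le\mathbb E(s-\mathbb Es-\Delta/4)_+\le kv/\Delta .
$$

Take expectations in (14) and use $u\ge k$, $u^2\ge2k\Delta$ and (8). This gives

$$
h^\flat(a,b)\ge\frac ku\Big(1-\frac{9v}\Delta\Big)\ge\frac ku\Big(1-\frac{9\Delta}{64M}\Big)=\frac kM+\frac{23}{32}\,\omega(a)\ge h_0+G .
$$

This completes the proof of (13).

**Step 4: the losses are small.** We show that for every $a\in(0,M]$,

$$
\int L(a,b)\,\pi_w(db)\le\omega(a)/8. \tag{15}
$$

If $a\le u$, then $L(a,b)\le(k/M)\mathbf 1\{b>\Delta/4\}$ for all $b$. By (8), the integral is at most $k\Delta/(16M^2)\le\omega(a)/8$.

If $a>u$, Chebyshev's inequality gives

$$
\mathbb P(S_k>a)\le\frac{4kv}{\Delta^2}\le\frac k{16M}\le\frac k{16a}.
$$

By (12), the range $b\le a$ contributes at most $\omega(a)/16$. For $b>a$, (11) gives $L(a,b)=\ell(b,a)\le\omega(a)$. This range has probability at most $\pi(B^c)\le1/16$, which proves (15).

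**Step 5: the gains cover the losses.** Let $\bar f$ be the mean of $f$ under $\pi(\cdot\mid B)$, and put

$$
J=\int\omega(w)\,(f-\bar f)^2\,d\pi<\infty.
$$

For $y\in B$ and every $x$ we have $G(w(x),w(y))=\frac23\omega(w(x))$, because $\omega$ is constant on $(0,u]$. Jensen's inequality in $y$ gives

$$
\mathcal E_G\ge\tfrac13\,\pi(B)\,J\ge\tfrac5{16}J .
$$

On the other hand, $(f(x)-f(y))^2\le2(f(x)-\bar f)^2+2(f(y)-\bar f)^2$. Together with (15), this gives $\mathcal E_L\le\frac14J$. Combining (9), (13) and (10),

$$
\mathcal E_h\ge\mathcal E_{h_0}+\mathcal E_G-\mathcal E_L\ge(1-R_k(M))\|f\|^2 .
$$

**Step 6: the lower end of the spectrum.** We prove that $\langle f,K_0f\rangle\ge-(\Delta/M)\|f\|^2$.

*Suppose first that $k\ge9M/64$.* Since $f$ has mean zero, we may replace $h$ by $h-1$ in the integral part of $\langle f,K_0f\rangle$. By (4),

$$
\int|h(a,b)-1|\,\pi_w(db)=R_k(a)+2\int(h(a,b)-1)_+\,\pi_w(db).
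$$

Using $2|f(x)f(y)|\le f(x)^2+f(y)^2$, we obtain

$$
\langle f,K_0f\rangle\ge-2\|f\|^2\sup_a\int(h(a,b)-1)_+\,\pi_w(db).
$$

By Jensen's inequality, the last integral is at most $\mathbb E\sum_{j\ge1}(P_j-t_j/k)_+$. By Lemma 3(e), both $P_j$ and $t_j/k$ are at least $\tilde t_j/(a\vee S\vee k)$. Hence

$$
\sum_{j\ge1}\Big(P_j-\frac{t_j}k\Big)_+\le\frac S{a\vee S}-\frac{S-t_*}{a\vee S\vee k}\le\Big(1-\frac Sk\Big)_++\frac{t_*}k .
$$

Now $\mathbb E(k-S_k)_+=\frac12\mathbb E|S_k-k|\le\frac12\sqrt{kv}$, and $\mathbb Et_*\le(\mathbb E\sum_{j\ge1}t_j^2)^{1/2}=\sqrt{kv}$. Therefore

$$
\langle f,K_0f\rangle\ge-3\sqrt{v/k}\,\|f\|^2\ge-8\sqrt{v/M}\,\|f\|^2\ge-\frac\Delta M\|f\|^2 .
$$

*Suppose now that $k<9M/64$.* By (5), $v\le M/64$. Let $C=\{w\le M/5\}$, so that $\pi(C^c)\le5/64$. By Lemma 3(e), for $x\in C$ the measure $h(w(x),w(y))\,\pi(dy)$ dominates

$$
\nu=\mathbb E\sum_{j=1}^k\frac{\tilde t_j}{(M/5)\vee S_k}\,\delta_{Y_j}.
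$$

We have $\sum_j\tilde t_j\ge S_k/2$, and $1\wedge z\ge z-z^2/4$ for $z\ge0$. Since $k+v\le10M/64$,

$$
\nu(\mathcal X)\ge\frac12\,\mathbb E\Big[1\wedge\frac{5S_k}M\Big]\ge\frac{5k}{2M}\Big(1-\frac{5(k+v)}{4M}\Big)\ge\frac{2k}M .
$$

On $C^c$, (2) gives $R_k(w)\ge1-5k/M\ge k/M$. Because $f$ has mean zero and $\pi(C^c)\le\pi(C)$,

$$
\inf_{z\in\mathbb R}\int_C(f+z)^2d\pi=\int_Cf^2d\pi-\frac{(\int_{C^c}f\,d\pi)^2}{\pi(C)}\ge\int_Cf^2d\pi-\int_{C^c}f^2d\pi .
$$

It follows that

$$
\begin{aligned}
\|f\|^2+\langle f,K_0f\rangle&=2\int R_k(w)f^2d\pi+\frac12\iint h(w(x),w(y))\,(f(x)+f(y))^2\,\pi(dx)\pi(dy)\\
&\ge\frac{2k}M\int_{C^c}f^2d\pi+\frac kM\inf_z\int_C(f+z)^2d\pi\ \ge\ \frac kM\|f\|^2 .
\end{aligned}
$$

This proves the spectral inclusion. The norm bound follows because $1-k/M\le R_k(M)$. ∎

### Proof of Theorem 5

Let $t_0=1,t_1,\dots,t_m$ be the distinct values that $w/w^*$ takes with positive probability, and let $q_i(\delta)$ be their probabilities under $p_\delta$. Each $q_i$ is affine in $\delta$, and $q_i(\delta)=\delta q_i(1)$ for $i\ge1$.

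A selection rule sees only weight ratios. The weight of the current state is therefore itself a Markov chain, and the entries of its transition matrix $Q(\delta)$ are polynomials in $\delta$ of degree at most $k$. With $\mu_i(\delta)=t_iq_i(\delta)$, we have

$$
Q(\delta)\mathbf 1=\mathbf 1,\qquad \mu(\delta)Q(\delta)=\mu(\delta),\qquad \mu(\delta)\mathbf 1=1-\delta\lambda. \tag{16}
$$

These are polynomial identities, so they hold for every real $\delta$.

Let $\bar Q(\delta)$ be the map induced on $\mathbb C^{m+1}/\mathbb C\mathbf 1$, and write

$$
\det\big(zI-\bar Q(\delta)\big)=z^m+\sum_{j=1}^me_j(\delta)z^{m-j}.
$$

Each $e_j$ is a polynomial of degree at most $jk$.

For $0<\delta\le1$, every weight class has positive $\pi_\delta$-mass. Hence, for any vector $\phi$, the sup-norm distance from $Q(\delta)^n\phi$ to the constants is at most $2d(n)\|\phi\|_\infty$. All eigenvalues of $\bar Q(\delta)$ thus have modulus at most $r(\delta)$, and

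$$
|e_j(\delta)|\le\binom mjr(\delta)^j.
$$

Suppose that $r(\delta)=O(\delta^k)$ along some sequence tending to zero. Then $e_j$ vanishes to order at least $jk$ at zero, which forces $e_j(\delta)=e_j(1)\delta^{jk}$. For every real $\delta$, the eigenvalues of $\bar Q(\delta)$ are then $\delta^k$ times those of $\bar Q(1)$.

Take $\delta=1/\lambda$. By (16), $\mu(1/\lambda)$ is a nonzero linear functional that vanishes on $\mathbf 1$ and is fixed by $Q(1/\lambda)$. Thus $1$ is an eigenvalue of $\bar Q(1/\lambda)$, and $\lambda^k$ is an eigenvalue of $\bar Q(1)$. This contradicts $r(1)<\lambda^k$. ∎

## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 269–342.

Atchadé, Y. F. and Perron, F. (2007). On the geometric ergodicity of Metropolis–Hastings algorithms. *Statistics* 41, 77–84.

Bertholom, F., Douc, R. and Roueff, F. (2026). Theoretical comparison of independent-based samplers. arXiv:2612.35556.

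Brewer, K. R. W. (1963). A model of systematic sampling with unequal probabilities. *Austral. J. Statist.* 5, 5–13.

Calderhead, B. (2014). A general construction for parallelizing Metropolis–Hastings algorithms. *Proc. Natl. Acad. Sci.* 111, 17408–17413.

Caprio, R., Power, S. and Wang, A. Q. (2025). Analysis of multiple-try Metropolis via Poincaré inequalities. arXiv:2504.18409.

Cochran, W. G. (1977). *Sampling Techniques*, 3rd ed. Wiley.

Durbin, J. (1967). Design of multi-stage surveys for the estimation of sampling errors. *Appl. Statist.* 16, 152–164.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.* 6, 113–119.

Liu, J. S., Liang, F. and Wong, W. H. (2000). The multiple-try method and local optimization in Metropolis sampling. *J. Amer. Statist. Assoc.* 95, 121–134.

Neal, R. M. (2024). Modifying Gibbs sampling to avoid self transitions. arXiv:2403.18054.

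Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Suwa, H. and Todo, S. (2010). Markov chain Monte Carlo method without detailed balance. *Phys. Rev. Lett.* 105, 120603.

Tjelmeland, H. (2004). Using all Metropolis–Hastings proposals to estimate mean values. Technical report, Norwegian University of Science and Technology.

Wang, G. (2022). Exact convergence analysis of the independent Metropolis–Hastings algorithms. *Bernoulli* 28, 2012–2033.

Yang, X. and Liu, J. S. (2023). Convergence rate of multiple-try Metropolis independent sampler. *Stat. Comput.* 33, 79. arXiv:2111.15084.
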